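\documentclass[9pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite,pifont}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\one}{\bm{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\allowdisplaybreaks

\begin{document}

\title{A Simple Proof of Linear Convergence for Quantized Distributed Gradient Tracking in Directed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Q-DGT algorithm of Xiong, Wu, You and Xie minimizes a sum of smooth, strongly convex functions over a directed network at a linear rate, using finitely many quantization levels. Its analysis rests on a coupled system of error inequalities, a determinant computation and an induction with time-varying levels. This paper gives a short proof. After one change of variables, Q-DGT is centralized gradient descent perturbed by a stable linear filter, and a single scalar inequality yields both explicit quantization levels and linear convergence. Moreover, we identify a gap in the original proof that 3 levels suffice, and prove 3-level convergence of the unmodified algorithm by an argument that tolerates saturation.
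\end{abstract}

\section{Introduction}

\IEEEPARstart{N}{odes} that solve an optimization problem over digital links can exchange only finitely many bits per step. With exact messages, the push-pull/$\mathcal{AB}$ method \cite{PushPull,XinKhan} converges linearly over directed networks. Xiong, Wu, You and Xie \cite{QDGT} combined its robust form \cite{Pu} with the encoding-decoding scheme of \cite{LiFu} to obtain the quantized distributed gradient tracking algorithm (Q-DGT). Their main result \cite[Theorems 1 and 2]{QDGT} is that, above an explicit number of levels, the quantizers never saturate and the iterates converge linearly. They also state that 3 levels are enough after tuning \cite[Theorem 3]{QDGT}.

The proof in \cite{QDGT} follows the pattern of \cite{QuLi,PushPull,Pu}. Three errors are bounded in terms of one another in specially constructed norms, and a determinant is expanded to control the resulting matrix. Related methods with compression are analyzed through larger systems of this kind \cite{CPP,RCPP}. The black-box results of \cite{Magnusson,Michelusi} are concise because they assume that the unquantized method is contractive, which is the main difficulty here. Finite-rate gradient tracking with doubly stochastic weights or undirected graphs is treated in \cite{Kajiyama,MaYiChen}.

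Our proof borrows several ideas. Exponentially weighted maximum norms and the small-gain treatment of inexact gradient descent come from Nedi\'c, Olshevsky and Shi \cite{DIGing}. Liang, Luo and Yuan \cite{Liang} measure mixing by sums of norms of matrix powers, and observe that the tracking residual of push-pull telescopes over blocks of steps. We absorb that residual exactly into a virtual iterate, a device familiar from error feedback \cite{Stich}. The separation of a distributed method into an optimizer and a consensus filter is studied in \cite{Han,VanScoy}.

\begin{table}[t]
\caption{Proofs of Linear Convergence}
\centering
\begin{tabular}{lccl}
\toprule
References & digraphs & quantized & stability argument\\
\midrule
\cite{DIGing} & \cmark & \xmark & cycle of four gains\\
\cite{Magnusson,Michelusi} & \xmark & \cmark & contraction assumed\\
\cite{CPP,RCPP} & \cmark & \cmark & five coupled errors\\
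\cite{QDGT} & \cmark & \cmark & three coupled errors\\
This paper & \cmark & \cmark & one scalar loop\\
\bottomrule
\end{tabular}
\label{tab}
\end{table}

Is the coupled system needed to analyze Q-DGT? We show that it is not (see Table \ref{tab}). This paper makes two contributions.
\begin{enumerate}
\item[1)] We prove non-saturation with explicit levels, and linear convergence, for the same algorithm under the same assumptions, in any dimension and from any initial state. The proof consists of Lemma \ref{lem:unroll}, Section III-C, Appendix A and the few lines after Theorems \ref{thm:levels} and \ref{thm:rate}. It covers every step size and rate allowed in \cite{QDGT}, once a dropped factor $L$ is restored there. The formulas for the levels differ, as discussed in Remark \ref{rem:levels}.
\item[2)] We show that the level bounds of \cite{QDGT} cannot yield the 3-level statement, and we prove 3-level convergence by a separate argument. Remark \ref{rem:three} gives its exact scope.
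\end{enumerate}

Section II states the problem, and Section III recalls and decomposes the algorithm. Section IV contains the results, and Section V concludes. Equation numbers of \cite{QDGT} refer to its arXiv version.

\textbf{Notation.} Local variables and gradients are row vectors in $\mathbb{R}^m$, stacked into $n\times m$ matrices; $\nabla F(x)$ has rows $\nabla f_i(x_i)$. The all-ones column is $\one$. The norm $\|\cdot\|$ is the Euclidean (Frobenius) norm for vectors and stacked variables, and the spectral norm for the $n\times n$ matrices acting on them. The largest absolute entry is $\|\cdot\|_\infty$. For a rate $\xi\in(0,1)$, a horizon $T$ and a sequence $u$, let
\[
|u|_T\triangleq\max_{0\le k\le T}\xi^{-k}\|u(k)\|.
\]

\section{Preliminaries and Problem Formulation}

\subsection{Basics of the Network}

The nodes $1,\dots,n$, with $n\ge2$, communicate over a digraph $\mathcal G$. The matrix $\A=[a_{ij}]$ is row stochastic and $\B=[b_{ij}]$ is column stochastic. Their $(i,j)$ entries are positive exactly when $j=i$ or $j$ sends to $i$.

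\begin{assumption}
$\mathcal G$ is strongly connected.
\end{assumption}

For $\alpha,\beta\in(0,1]$, let $\A_\alpha=(1-\alpha)I+\alpha\A$ and $\B_\beta=(1-\beta)I+\beta\B$. These matrices are primitive. By the Perron--Frobenius theorem \cite[Ch.~8]{Horn}, there are positive probability vectors with $\pi_\A^\T\A=\pi_\A^\T$ and $\B\pi_\B=\pi_\B$. Moreover, with
\[
P_\A=I-\one\pi_\A^\T,\qquad P_\B=I-\pi_\B\one^\T,
\]
the matrices $P_\A\A_\alpha^j$ and $P_\B\B_\beta^j$ decay geometrically in $j$. Hence
\[
S_\A=\sum_{j\ge0}\frac{\|P_\A\A_\alpha^j\|}{\xi^{j+1}},\qquad
S_\B=\sum_{j\ge0}\frac{\|P_\B\B_\beta^j\|}{\xi^{j+1}}
\]
are finite and continuous in $\xi$ near $\xi=1$. We write $\theta=\pi_\A^\T\pi_\B>0$ and $\kappa=\|\A_\alpha-I\|$.

\begin{lemma}\label{lem:unroll}
(i) If $u(k+1)=\A_\alpha u(k)+v(k)$, then $|P_\A u|_T\le S_\A(\|u(0)\|+|v|_T)$, and likewise for $\B_\beta$.

(ii) If $\|u(k+1)\|\le\lambda\|u(k)\|+\|v(k)\|$ with $0\le\lambda<\xi$, then $|u|_T\le\|u(0)\|+|v|_T/(\xi-\lambda)$.
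\end{lemma}

\textit{Proof:} Multiply $u(k)=\A_\alpha^ku(0)+\sum_{j<k}\A_\alpha^jv(k-1-j)$ by $\xi^{-k}P_\A$ and take norms. For (ii), unroll in the same way and use $\sum_j\lambda^j\xi^{-j-1}=1/(\xi-\lambda)$. \hfill$\blacksquare$

\subsection{Problem Formulation}

The goal is to find the minimizer $x^\star$ of $f=\sum_{i=1}^nf_i$, where $f_i:\mathbb R^m\to\mathbb R$ is known only to node $i$.

\begin{assumption}
Every $f_i$ is strongly convex with modulus $\mu>0$.
\end{assumption}

\begin{assumption}
Every $\nabla f_i$ is Lipschitz with constant $L$.
\end{assumption}

We use the standard contraction property of a centralized gradient step (e.g., \cite[Lemma 10]{QuLi}): for $0<t\le1/(nL)$ and $s\in\mathbb R^m$,
\begin{equation}\label{eq:gd}
\|s-t\nabla f(x^\star+s)\|\le(1-n\mu t)\|s\|.
\end{equation}

\section{Algorithm and Its Decomposition}

We first recall the quantizer and the algorithm of \cite{QDGT}, and then change variables.

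\subsection{The Quantization Rule}

The quantizer $Q_K$ rounds each entry to the nearest integer, with ties toward zero, and clips the result to $[-K,K]$. It has $2K+1$ levels. We write $Q_\infty$ for rounding without clipping. An input $u$ does not \emph{saturate} $Q_K$ if $\|u\|_\infty\le K+\frac12$, and in that case $Q_K(u)=Q_\infty(u)$.

\subsection{The Q-DGT Algorithm}

Fix $\alpha,\beta\in(0,1)$, a step size $\eta>0$ and the scale $h(k)=C\xi^k$ with $C>0$. The initial data $x(0)$, $y(0)$, $y(-1)$ are arbitrary, and $\hat x(-1)=\hat y(-1)=0$. The decoded states are
\[
\hat x(k)=\hat x(k-1)+h(k)\,Q_{K_x}\!\left(\frac{x(k)-\hat x(k-1)}{h(k)}\right),
\]
and $\hat y(k)$ is obtained from $y(k)$ in the same way with $Q_{K_y}$. With $z(k)=y(k)-y(k-1)$, the updates for $k\ge0$ are
\begin{subequations}
\begin{align}
x(k+1)&=x(k)+\alpha(\A-I)\hat x(k)-\eta z(k),\label{eq:x}\\
y(k+1)&=(1-\beta)y(k)+\beta\B\hat y(k)+\nabla F(x(k+1)).\label{eq:y}
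\end{align}
\end{subequations}
Let $\sigma_x=\hat x-x$, $\sigma_y=\hat y-y$, and
\[
\epsilon(k)\triangleq y(k)-\B_\beta y(k-1)-\nabla F(x(k)).
\]
Then $\epsilon(k)=\beta\B\sigma_y(k-1)$ for $k\ge1$, while $\epsilon(0)$ is determined by the initial data.

\subsection{Q-DGT is Perturbed Gradient Descent}

The range of $I-\B_\beta$ is the kernel of $\one^\T$, and $\one^\T\nabla F(\one x^\star)=0$. So we can fix $y^\star$ with $(I-\B_\beta)y^\star=\nabla F(\one x^\star)$. Define
\begin{align*}
p(k)&=\nabla F(x(k))-\nabla F(\one x^\star)+\epsilon(k),\\
w(k)&=P_\B\,(y(k-1)-y^\star),\\
u(k)&=x(k)-\one x^\star+\eta w(k),\qquad s(k)=\pi_\A^\T u(k).
\end{align*}
The definition of $\epsilon$ gives
\begin{equation}\label{eq:w}
y(k)-y^\star=\B_\beta(y(k-1)-y^\star)+p(k).
\end{equation}
In particular $\one^\T z=\one^\T p$, so that
\[
z(k)=w(k+1)-w(k)+\pi_\B\one^\T p(k).
\]
The tracking error is thus an exact time difference, and the term $\eta w$ in $u$ cancels it. Indeed, (\ref{eq:x}) becomes
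\begin{align}
u(k+1)={}&\A_\alpha u(k)+(\A_\alpha-I)(\sigma_x(k)-\eta w(k))\notag\\
&-\eta\pi_\B\one^\T p(k).\label{eq:u}
\end{align}
Multiplying by $\pi_\A^\T$, and splitting $u=\one s+P_\A u$, we obtain
\begin{gather}
s(k+1)=s(k)-\eta\theta\,\one^\T p(k),\label{eq:s}\\
x=\one(x^\star+s)+r,\qquad r\triangleq P_\A u-\eta w.\label{eq:r}
\end{gather}
So $x^\star+s$ performs inexact gradient descent on $f$, and the nodes deviate from it by $r$. By (\ref{eq:w}) and (\ref{eq:u}), $r$ depends on $p$ through a stable linear filter whose gain is proportional to $\eta$.

\section{Convergence Analysis}

Assumptions 1--3 hold from now on. We first find levels that avoid saturation, then deduce the rate, and finally treat 3 levels.

\subsection{Quantization Levels That Avoid Saturation}

The gains of the filter and of gradient descent are, respectively,
\[
\gamma=\sqrt n\|\pi_\B\|S_\A+(1+\kappa S_\A)S_\B,\qquad
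\chi=\frac{n\theta\eta}{\xi-1+n\theta\mu\eta}.
\]
We call $(\eta,\xi)$ \emph{admissible} if $n\theta L\eta\le1$, $1-n\theta\mu\eta<\xi<1$, and
\begin{equation}\label{eq:adm}
\varrho\triangleq\eta\gamma L(1+\chi L)<1.
\end{equation}
Let $\gamma_1$ be the value of $\gamma$ at $\xi=1$, where $\chi=1/\mu$. By continuity, every step size
\begin{equation}\label{eq:step}
0<\eta<\min\left\{\frac1{n\theta L},\ \frac{\mu}{\gamma_1L(\mu+L)}\right\}
\end{equation}
is admissible together with every $\xi<1$ close enough to $1$.

The scale and the initial data enter through the constants
\begin{align*}
\nu&=\tfrac12C\sqrt{nm},\qquad y_0=\|y(-1)-y^\star\|,\\
E&=\max\{\|\epsilon(0)\|,\ \beta\|\B\|\nu/\xi\},\\
r_0&=S_\A(\|u(0)\|+\kappa\nu)+\eta(1+\kappa S_\A)S_\B\,y_0,\\
R&=\big[\sqrt nL\|s(0)\|+(1+\chi L)(Lr_0+E)\big]/(1-\varrho).
\end{align*}

\begin{lemma}\label{lem:main}
If $(\eta,\xi)$ is admissible and $K_x=K_y=\infty$, then $|p|_T\le R$ and $|x-\one x^\star|_T\le R/L$ for every $T$.
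\end{lemma}

\textit{Proof:} See Appendix A. \hfill$\blacksquare$

The next lemma serves only for comparison. Theorems 1 and 2 of \cite{QDGT} require, among other things, $\eta\le1/((\mu+L)\theta)$ and $\rho(G)<\hat\rho<\xi<1$. Here $\rho(G)$ is the spectral radius of the $3\times3$ matrix in \cite[(25)]{QDGT}. We read its $(1,2)$ entry as $\sqrt n\eta\theta L$, since the factor $L$ is lost when the Lipschitz bound is applied in \cite[(18)]{QDGT}.

\begin{lemma}\label{lem:compare}
If $0<\eta\le1/((\mu+L)\theta)$ and $\rho(G)<\xi<1$, then $(\eta,\xi)$ is admissible, and in fact $\varrho<2/n$.
\end{lemma}

\textit{Proof:} See Appendix B. \hfill$\blacksquare$

\begin{theorem}\label{thm:levels}
Let $(\eta,\xi)$ be admissible, and put
\[
Z=R+\|\B_\beta-I\|S_\B(y_0+R),\qquad X=\kappa(R/L+\nu)+\eta Z.
\]
Neither quantizer ever saturates if
\begin{equation}\label{eq:levels}
\begin{aligned}
K_x&\ge\max\left\{\frac{\|x(0)\|_\infty}{C},\ \frac{X}{C\xi}+\frac1{2\xi}\right\}-\frac12,\\
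K_y&\ge\max\left\{\frac{\|y(0)\|_\infty}{C},\ \frac{Z}{C}+\frac1{2\xi}\right\}-\frac12.
\end{aligned}
\end{equation}
\end{theorem}

\textit{Proof:} Consider the run with $K_x=K_y=\infty$. By (\ref{eq:w}) and (\ref{eq:x}),
\begin{align*}
z(k)&=(\B_\beta-I)w(k)+p(k),\\
x(k+1)-x(k)&=(\A_\alpha-I)(x(k)-\one x^\star+\sigma_x(k))-\eta z(k).
\end{align*}
Lemmas \ref{lem:unroll} and \ref{lem:main} bound these by $Z\xi^k$ and $X\xi^k$, respectively. For $k\ge1$, the innovation $x(k)-\hat x(k-1)$ differs from $x(k)-x(k-1)$ by at most $h(k-1)/2$ in each entry, and the same holds for $y$. For $k=0$, the innovations are $x(0)$ and $y(0)$. So by (\ref{eq:levels}), no input of this run saturates $Q_{K_x}$ or $Q_{K_y}$. The finite-level run therefore coincides with it at every step. \hfill$\blacksquare$

\begin{remark}\label{rem:levels}
Fix the problem, $\alpha$, $\beta$, $C$ and the initial data, and let $\eta\to0$ in the range of Lemma \ref{lem:compare}. There $\xi>1-\theta\mu\eta$, so $\chi\le2/\mu$ and the bounds (\ref{eq:levels}) stay bounded. The bounds \cite[(16)]{QDGT} diverge, because they contain the factor $1/(\xi-\hat\rho)>1/(\theta\mu\eta)$. Thus (\ref{eq:levels}) asks for fewer levels when $\eta$ is small.

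We do not claim this for every $\eta$, and for arbitrary initial data the formulas of \cite{QDGT} must in any case be changed. Take $f_i(x)=x^2/2+c_ix$ with $\sum_ic_i=0$, and fix $x(0)$, $y(0)$, $y(-1)$. Then \cite[(16)]{QDGT} does not depend on the $c_i$, but $y_i(1)-\hat y_i(0)$ equals $c_i$ plus a fixed number. Large $c_i$ therefore cause saturation.
\end{remark}

\subsection{Linear Convergence with Finitely Many Levels}

\begin{theorem}\label{thm:rate}
If $(\eta,\xi)$ is admissible and (\ref{eq:levels}) holds, then Q-DGT satisfies $\|x_i(k)-x^\star\|\le(R/L)\,\xi^k$ for all $i$ and $k$.
\end{theorem}

\textit{Proof:} By Theorem \ref{thm:levels}, the run is the one considered in Lemma \ref{lem:main}. \hfill$\blacksquare$

\subsection{3-Level Quantization is Enough Despite Saturation}

In \cite{QDGT}, the case $K_x=K_y=1$ is deduced from the level bounds by letting $\alpha,\beta\to0$ with $\hat\rho$ held fixed. However, $\hat\rho$ tends to $1$ in this limit. In the notation of that paper, $\hat\rho\ge\sigma_\B\ge1-2\beta$, $\tilde\varsigma\ge n\beta C$ and $\tau,\varphi_2\ge1$. For $\beta\le1/5$, its lower bound on $K_y$ therefore exceeds
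\[
\frac{\sqrt3\,\varphi_2\tau\tilde\varsigma\hat\rho}{C\xi(\xi-\hat\rho)}\ge\frac{\sqrt3}{2}\,n(1-2\beta)>1 .
\]
A different argument is needed. We allow the $y$-quantizer to saturate, and show that $\hat y$ never falls far behind $y$.

\begin{lemma}\label{lem:three}
There is $c>0$, depending only on $\A,\B,\mu,L,m$, with the following property. Let $\alpha\le c$, $0<\eta\le c\beta$ and $K_x=K_y=1$. For every $\xi<1$ close enough to $1$ and every $C$ large enough, the sequences $z(k)$, $P_\A x(k)$ and $\sigma_y(k)$ are $\Oh(\xi^k)$.
\end{lemma}

\textit{Proof:} See Appendix C. \hfill$\blacksquare$

\begin{theorem}\label{thm:three}
With parameters as in Lemma \ref{lem:three}, Q-DGT with 3 levels satisfies $\|x_i(k)-x^\star\|=\Oh(\xi^k)$ for all $i$.
\end{theorem}

\textit{Proof:} Multiplying (\ref{eq:y}) by $\one^\T$ gives
\[
\one^\T\nabla F(x(k+1))=\one^\T z(k+1)-\beta\one^\T\sigma_y(k)=\Oh(\xi^k).
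\]
The rows of $x(k)$ differ from one another by $\Oh(\xi^k)$. Hence $\nabla f(x_i(k))=\Oh(\xi^k)$, and strong convexity gives the claim. \hfill$\blacksquare$

\begin{remark}\label{rem:three}
Theorem \ref{thm:three} does not need $\beta$ to be small. The second bound in the step size rule \cite[(14)]{QDGT} implies $\eta\le\alpha/L$, since $1-\sigma_\A\le2\alpha$ and $\sqrt n\kappa_1\kappa_2\delta_{\A2}\ge1$ (see Appendix B for these constants). So for every $\beta$ and every $\alpha\le c\min\{1,L\beta\}$, we obtain \cite[Theorem 3]{QDGT} for all the step sizes allowed there. For the remaining $\alpha\le c$, we obtain it only for the step sizes $\eta\le c\beta$.
\end{remark}

\section{Conclusion}

We have shown that Q-DGT is gradient descent in feedback with a linear filter of gain $\eta\gamma$. Its finite-level linear convergence then follows from the scalar condition (\ref{eq:adm}). We have also proved linear convergence with 3 levels. The rate obtained in that case is very close to $1$, and a sharp rate remains to be found.

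\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:main}}

We omit the subscript $T$. Without clipping, each entry of $\sigma_x(k)$ and $\sigma_y(k)$ has modulus at most $h(k)/2$. Hence $|\sigma_x|\le\nu$ and $|\epsilon|\le E$. Lemma \ref{lem:unroll}(i), applied to (\ref{eq:w}) and (\ref{eq:u}), gives
\begin{align*}
|w|&\le S_\B(y_0+|p|),\\
|P_\A u|&\le S_\A\big(\|u(0)\|+\kappa\nu+\eta\kappa|w|+\eta\sqrt n\|\pi_\B\|\,|p|\big).
\end{align*}
Therefore $|r|\le|P_\A u|+\eta|w|\le r_0+\eta\gamma|p|$.

By (\ref{eq:r}), we have $p=\nabla F(\one(x^\star+s))-\nabla F(\one x^\star)+e$ with $|e|\le L|r|+E$. So (\ref{eq:s}) reads
\[
s(k+1)=s(k)-\eta\theta\nabla f(x^\star+s(k))-\eta\theta\one^\T e(k).
\]
By (\ref{eq:gd}) and Lemma \ref{lem:unroll}(ii), $\sqrt n|s|\le\sqrt n\|s(0)\|+\chi|e|$. Consequently,
\begin{align*}
\max\{|p|,\,L|x-\one x^\star|\}&\le\sqrt nL|s|+L|r|+E\\
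&\le\sqrt nL\|s(0)\|+(1+\chi L)(L|r|+E)\\
&\le(1-\varrho)R+\varrho|p|.
\end{align*}
Since $T$ is finite, so is $|p|$. Hence $|p|\le R$, and the last line is at most $R$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:compare}}

The matrix $G$ is defined through norms with $\|\cdot\|\le\|\cdot\|_\A\le\delta_{\A2}\|\cdot\|$ and $\|\cdot\|\le\|\cdot\|_\B\le\delta_{\B2}\|\cdot\|$. Its constants are $\sigma_\A=\|\A_\alpha-\one\pi_\A^\T\|_\A$, $\sigma_\B=\|\B_\beta-\pi_\B\one^\T\|_\B$, $\kappa_1=\|P_\A\|_\A$, $\kappa_2=\|\pi_\B\|_\A$ and $\kappa_3=\|P_\B\|_\B$. Dropping nonnegative terms, we have entrywise
\[
G\ge\begin{bmatrix}
1-\eta\theta\mu&\sqrt n\eta\theta L&\eta\\
n\eta L\kappa_1\kappa_2\delta_{\A2}&\sigma_\A&0\\
n\eta L^2\kappa_3\delta_{\B2}&L\kappa\kappa_3\delta_{\B2}&\sigma_\B
\end{bmatrix}\ge0.
\]
The vector $v=\sum_{j\ge0}\xi^{-j}G^j\one$ is positive and satisfies $Gv<\xi v$. In particular $\xi>\max\{\sigma_\A,\sigma_\B\}$. From $P_\A\A_\alpha^j=(\A_\alpha-\one\pi_\A^\T)^jP_\A$ and its analogue for $\B_\beta$, we get
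\[
S_\A\le\frac{\kappa_1\delta_{\A2}}{\xi-\sigma_\A},\qquad S_\B\le\frac{\kappa_3\delta_{\B2}}{\xi-\sigma_\B}.
\]
The last two rows of $Gv<\xi v$ now give
\[
v_2>n\eta L\kappa_2S_\A v_1,\qquad v_3>n\eta L^2S_\B(1+\kappa\kappa_2S_\A)v_1.
\]
Insert these into the first row, and use $\kappa_2\ge\|\pi_\B\|\ge\theta$ and $1\ge\theta$. With $a=\xi-1+\eta\theta\mu$, the result is
\[
n\theta\eta^2L^2\gamma<a<\eta\theta\mu\le\eta\theta L.
\]
Since $\gamma\ge\|P_\B\|\ge1$, this implies $n\theta L\eta<1$. Moreover, $\xi-1+n\theta\mu\eta\ge na>0$, so $1+\chi L\le2\eta\theta L/a$. Thus $\varrho\le2\theta\eta^2L^2\gamma/a<2/n\le1$. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:three}}

Throughout, $\xi$ is close to $1$ and $C$ is large compared with the initial data. All constants, including those in $\Oh(\cdot)$, are independent of time, $\xi$ and $C$.

\textbf{Step 1: Bound $z$ and $P_\A x$.}
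Expand $\A_\alpha^j$ binomially and use $\sum_{j\ge i}\binom ji\alpha^i(1-\alpha)^{j-i}=1/\alpha$. This gives $\alpha S_\A\le\sum_{i\ge0}\|P_\A\A^i\|$ at $\xi=1$. Hence, for $\xi$ near $1$,
\[
1+\kappa S_\A\le M\triangleq2+\|\A-I\|\textstyle\sum_{i\ge0}\|P_\A\A^i\|,
\]
where $M$ depends only on $\A$. We also take $\xi\ge\max\{2/3,\,1-\beta/2\}$.

Consider the run with $K_x=\infty$ and $K_y=1$, and let $\delta(k)=x(k+1)-x(k)$. Differencing (\ref{eq:y}) gives
\begin{align*}
z(k+1)={}&(1-\beta)z(k)+\beta\B(\hat y(k)-\hat y(k-1))\\
&+\nabla F(x(k+1))-\nabla F(x(k)),
\end{align*}
with an extra term at $k=0$ that is determined by the initial data. Saturated or not, $\|\hat y(k)-\hat y(k-1)\|\le2\nu\xi^k$. Apply Lemma \ref{lem:unroll} to this recursion and to (\ref{eq:x}), and note that $\delta=(\A_\alpha-I)(P_\A x+\sigma_x)-\eta z$. For a constant $c_1$, we obtain
\begin{align*}
|z|_T&\le c_1+4\|\B\|\nu+(2L/\beta)|\delta|_T,\\
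|P_\A x|_T&\le S_\A(\|x(0)\|+\kappa\nu+\eta|z|_T),\\
|\delta|_T&\le M(\|x(0)\|+\kappa\nu+\eta|z|_T).
\end{align*}
Recall that $\kappa\le c\|\A-I\|$ and $\eta\le c\beta$. If $c$ is small in terms of $\A,\B,L,m$, the first and third lines give $|\delta|_T\le c_2+C/8+|\delta|_T/2$ for a constant $c_2$. So $|\delta|_T\le C/2$ when $C\ge8c_2$.

The inputs of the $x$-quantizer are then at most $1/\xi\le3/2$ in modulus, including at $k=0$ if $C\ge\|x(0)\|_\infty$. The run therefore coincides with the one for $K_x=1$. By the first two lines, $z(k)$ and $P_\A x(k)$ are $\Oh(h(k))$.

\textbf{Step 2: Show that $y$ moves less than $\hat y$.}
By (\ref{eq:x}), the row vector $x_c=\pi_\A^\T(x(k+1)+\eta y(k))$ does not depend on $k$. Put $g(k)=\nabla F(\one(x_c-\eta\pi_\A^\T y(k)))$. Step 1 and (\ref{eq:y}) give
\begin{equation}\label{eq:static}
y(k)=\B\hat y(k)+g(k)/\beta+\Oh(h(k)).
\end{equation}
Write $\pi=\pi_\B$. As in \cite{XinSahu}, we use the weighted inner product $\langle U,U'\rangle_\pi=\sum_i\langle U_i,U'_i\rangle/\pi_i$. For $0\le l<k$, let $\Delta$ denote the increment from time $l$ to time $k$. Set
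\[
\omega_i=\Delta y_i/\pi_i,\qquad\bar\omega=\pi_\A^\T\Delta y/\theta,\qquad\tilde\omega=\omega-\one\bar\omega.
\]
Note that $\bar\omega$ is a convex combination of the $\omega_i$. Since $\B\pi=\pi$ and $\one^\T\B=\one^\T$,
\begin{multline*}
\|\Delta y\|_\pi^2+\|\Delta\hat y\|_\pi^2-2\langle\Delta y,\B\Delta\hat y\rangle_\pi\\
=\sum_{i,j}b_{ij}\pi_j\|\omega_i-\Delta\hat y_j/\pi_j\|^2\ge\lambda\|\tilde\omega\|^2
\end{multline*}
for some $\lambda>0$ depending only on $\B$. Indeed, as $b_{jj}>0$, the sum controls $\|\omega_i-\omega_j\|^2$ on every edge, and $\mathcal G$ is connected.

The argument of $\nabla F$ in $g$ changes by $-\eta\theta\one\bar\omega$. By Assumptions 2 and 3,
\begin{align*}
2\langle\Delta y,\Delta g\rangle_\pi&=2\langle\one\bar\omega+\tilde\omega,\Delta g\rangle\\
&\le2\eta\theta\big(L\|\tilde\omega\|\|\one\bar\omega\|-\mu\|\one\bar\omega\|^2\big)\\
&\le\eta\theta\big(L^2\|\tilde\omega\|^2/\mu-\mu\|\one\bar\omega\|^2\big).
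\end{align*}
Decrease $c$ so that $c\theta L^2/\mu\le\lambda/2$. Pairing the increment of (\ref{eq:static}) with $2\Delta y$ yields
\begin{multline*}
\|\Delta y\|_\pi^2+\frac\lambda2\|\tilde\omega\|^2+\frac{\eta\theta\mu}{\beta}\|\one\bar\omega\|^2\\
\le\|\Delta\hat y\|_\pi^2+\Oh(h(l))\|\Delta y\|_\pi.
\end{multline*}
We have $\|\Delta y\|_\pi^2\le2\|\tilde\omega\|^2+2\|\one\bar\omega\|^2$. Solving the resulting quadratic inequality gives constants $\zeta\in(0,\frac12)$ and $D\ge1$ with
\begin{equation}\label{eq:contract}
\|\Delta y\|_\pi\le(1-2\zeta)\|\Delta\hat y\|_\pi+Dh(l).
\end{equation}

\textbf{Step 3: Bound the lag $d=y-\hat y$.}
By Step 1, we may enlarge $D$ so that $\|d(0)\|_\infty\le Dh(0)$ and $\|d(t)-d(t-1)\|_\infty\le Dh(t)$ for $t\ge1$. If $|d_{ij}(t)|>h(t)/2$, that entry is saturated, so
\begin{equation}\label{eq:sign}
\hat y_{ij}(t)-\hat y_{ij}(t-1)=h(t)\operatorname{sign}d_{ij}(t).
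\end{equation}
Let $V(t)=\sum_{i,j}|d_{ij}(t)|/\pi_i$ and $W=m\sum_i1/\pi_i$. Choose an integer $J\ge12DW/\zeta$, and set $N_*=J^{nm+1}$ and $\Lambda=3DWN_*$. Take $\xi$ so close to $1$ that $\xi^{-N_*}\le1+1/\Lambda\le2$. We claim that $V(k)\le\Lambda h(k)$ for all $k$, which proves the lemma.

Suppose that $k$ is the first time this fails, and write $h=h(k)$. Then $\|d(k)\|_\infty>3DN_*h$. Since $h(t)\le2h$ for $t\ge k-N_*$, the bounds on $d(0)$ and on the increments of $d$ force $k\ge N_*$.

The $nm+1$ intervals $(3DNh/J,\,3DNh]$, for $N=J,J^2,\dots,N_*$, are disjoint. Choose $N$ whose interval contains none of the $nm$ numbers $|d_{ij}(k)|$. Put
\[
l=k-N,\qquad H=\textstyle\sum_{t=l+1}^kh(t)\ge Nh,\qquad v=\Delta\hat y/H,
\]
so that $\|v\|_\infty\le1$.

If $|d_{ij}(k)|>3DNh$, then $d_{ij}(t)$ keeps its sign and has modulus above $DNh\ge h(t)/2$ for $l<t\le k$. By (\ref{eq:sign}), $v_{ij}=\operatorname{sign}d_{ij}(k)$. At least one entry is of this kind, so $\|v\|_\pi\ge1$. All other entries have $|d_{ij}(k)|\le3DNh/J$. Hence
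\[
V(k)\le\langle v,d(k)\rangle_\pi+\zeta Nh/2,\qquad V(l)\ge\langle v,d(l)\rangle_\pi.
\]
On the other hand, (\ref{eq:contract}) and $\zeta N\ge12D$ give
\[
\langle v,\Delta d\rangle_\pi\le\|v\|_\pi\big(2Dh-2\zeta H\|v\|_\pi\big)\le-\zeta Nh.
\]
Therefore $V(k)\le V(l)-\zeta Nh/2\le\Lambda h(l)-h\le\Lambda h$, a contradiction. \hfill$\blacksquare$

\end{document}
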